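\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\BPA}{\textsc{Binary Pattern Approximation}}

\title{Low-rank binary matrix approximation in spectral and $\ell_p$ operator norms of the GF(2) residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a binary $m\times n$ matrix $A$ and an integer $r$, we look for a binary matrix $B$ of GF(2)-rank at most $r$ that minimizes an operator norm of the residual $A\oplus B$, the $0/1$ matrix of positions where $A$ and $B$ differ. For the operator $1$-norm, or column-sum norm, this problem is known to have a PTAS, and to have no efficient PTAS unless FPT${}={}$W[1]. We prove that for the operator $p$-norm with any fixed $1<p<\infty$, and in particular for the spectral norm, a randomized algorithm finds a $(1+\varepsilon)$-approximate solution in $f(r,\varepsilon)\cdot mn\log^2(mn)$ arithmetic operations. The same holds for every fixed $p\to q$ norm with $q\le p$ other than the column-sum and row-sum norms. For none of these norms is there an FPTAS, unless P${}={}$NP.
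\end{abstract}

\section{Introduction}\label{sec:intro}

Low-rank approximation replaces a data matrix by a matrix with a short description. When the data are binary, one usually wants the approximation to be binary too. What is lost is then recorded by the \emph{residual} $A\oplus B$, the difference of the two matrices over GF(2). This leads to the problem
\begin{equation}\label{eq:problem}
\text{minimize } \|A\oplus B\|_\nu \quad\text{subject to}\quad \mathrm{GF}(2)\text{-rank}(B)\le r,
\end{equation}
where the norm is applied to the residual viewed as a real $0/1$ matrix.

The Frobenius norm only counts the errors. The operator norms
\[
\|E\|_{p\to q}=\max_{x\ne 0}\frac{\|Ex\|_q}{\|x\|_p}
\]
can also detect how the errors are arranged. Think of the residual as a bipartite graph on the rows and columns. Its $\infty\to1$ norm is the number of edges, its $1\to1$ (column-sum) norm is the largest degree of a column, and its $2\to2$ (spectral) norm is the spectral radius. Thus $n$ errors on a diagonal have spectral norm $1$. The same number of errors filling a square block, which is a pattern that $B$ has missed, have spectral norm $\sqrt n$.

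For the Frobenius norm, \eqref{eq:problem} has efficient polynomial time approximation schemes (EPTASes) \cite{Ban,FGLPS}. Fomin, Golovach, Panolan and Simonov \cite{FGPS} pointed out that the complexity of binary low-rank approximation was unknown for all vector-induced norms, the spectral norm among them. They settled the column-sum norm by a PTAS with running time $m^{\OO(1)}n^{\OO(2^{4r}\varepsilon^{-4})}$. They also deduced from \cite{Cygan} that this norm has no EPTAS unless FPT${}={}$W[1]. By transposition, both results apply to the row-sum norm. To our knowledge, no approximation scheme was known for any operator $p$-norm strictly between these two.

We solve \eqref{eq:problem} for all of these norms. They turn out to be easier than the two extreme ones: each of them has an EPTAS, and its running time is nearly linear.

\begin{theorem}\label{thm:main}
Fix $1\le q\le p\le\infty$ with $(p,q)\notin\{(1,1),(\infty,\infty)\}$. There are a computable function $f$ and a randomized algorithm with the following property. Given $A\in\{0,1\}^{m\times n}$, an integer $r\ge1$ and $\varepsilon\in(0,1)$, it runs in time $f(r,\varepsilon)\cdot mn\log^2(mn)$ and, with probability at least $2/3$, outputs a $(1+\varepsilon)$-approximate solution of \eqref{eq:problem} for the norm $\|\cdot\|_{p\to q}$.
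\end{theorem}

Running times count arithmetic operations, including taking fixed powers. The function $f$ that we obtain is an iterated exponential, and we make no attempt to optimize it. A polynomial dependence on $1/\varepsilon$ should not be expected.

\begin{theorem}\label{thm:hard}
For every $(p,q)$ as in Theorem~\ref{thm:main}, problem \eqref{eq:problem} with $r=1$ has no FPTAS unless {\rm P${}={}$NP}, and no randomized FPTAS unless {\rm NP${}={}$RP}.
\end{theorem}

Together with \cite{FGPS}, these theorems determine which kind of approximation scheme \eqref{eq:problem} admits for every operator $p$-norm, $1\le p\le\infty$. The algorithm also applies to Boolean rank and to several clustering problems; see Section~\ref{sec:applications}.

The results have two limits of scope. First, we do not treat $p\to q$ norms with $p<q$. Second, the residual is taken over GF(2). For the Frobenius and column-sum norms it does not matter whether one subtracts over GF(2) or over the reals. For the spectral norm it does, because errors of opposite signs can cancel. Our proofs rely on the residual being nonnegative, and we make no claim about the norm of the signed matrix $A-B$.

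\paragraph*{Related work.}
The Frobenius version of \eqref{eq:problem} is NP-hard already for $r=1$ \cite{Dan,GV}. It is equivalent to the case $(p,q)=(\infty,1)$, for which the schemes of \cite{Ban,FGLPS} have a much better dependence on $r$ and $\varepsilon$ than ours. Earlier schemes that minimize the number of errors include those for correlation clustering with a fixed number of clusters \cite{GG} and for the Gale--Berlekamp game \cite{KS}. Over the reals, approximation schemes are known for several entrywise error measures \cite{ABH,Ban,CohenAddad}. Clustering of real vectors with respect to the spectral norm is studied in \cite{KK,Sinop}.

We use several known tools. Norms of nonnegative matrices are certified by the Schur test \cite{Schur}. For $q\le p$ they can be computed by the fixed-point iteration of Boyd \cite{Boyd}, which was analyzed by Bhaskara and Vijayaraghavan \cite{BV}. Section~\ref{sec:nonneg} adapts these ideas. Our first step follows the familiar plan of finding cluster centers by adaptive sampling \cite{AV,KSS}, and our last step uses the weak regularity lemma of Frieze and Kannan \cite{FK}. When the rows of a nonnegative matrix can be chosen independently of each other, it is known that the spectral radius is optimized by choosing each row as a best response to the Perron vector \cite{BN,Protasov}. We need a two-sided, fractional form of this principle.

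\paragraph*{Our approach.}
The schemes of \cite{Ban,FGLPS,FGPS} treat \eqref{eq:problem} as a clustering problem: once the column space of $B$ is known, each column of $A$ goes to a nearest vector of that space. This fails for the spectral norm, where the price of an error depends on the location of all other errors. Moreover, the optimal residual may be very sparse, so an additive approximation of $A$ by a regularity lemma is useless. Our algorithm has three steps.

\medskip\noindent\textbf{Step~1.} We find a solution whose cost is within a constant factor of the optimum. To do so, we sample rows according to a vector that almost attains the norm of the current residual.

\medskip\noindent\textbf{Step~2.} We confine all remaining decisions to a few rectangles. These are so small that even filling them completely with errors would cost only a constant times the optimum. Inside such rectangles an additive approximation is affordable.

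\medskip\noindent\textbf{Step~3.} We make these rectangles regular. We then show that a nearly optimal solution is obtained by assigning the rows and columns \emph{independently at random}, with one distribution for each part of the regular partition. This holds whatever the errors outside the rectangles look like, although they interact with the errors inside.

\medskip
We now state the steps precisely. From here on, $p$ and $q$ are fixed as in Theorem~\ref{thm:main}, and $\|\cdot\|$ is the $p\to q$ norm. Let $p',q'$ be the conjugate exponents, and put
\[
a=1/q,\qquad b=1/p',\qquad \theta=\min\{a,b\}.
\]
Excluding the column-sum and row-sum norms means exactly that $\theta>0$. We write $[n]=\{1,\dots,n\}$ and assume $mn\ge2$.

Let $M\in\{0,1\}^{k\times k}$. A \emph{labeling} is a pair of maps $\alpha\colon[m]\to[k]$ and $\beta\colon[n]\to[k]$. It defines the matrix $M(\alpha,\beta)$ with entries $M[\alpha(i),\beta(j)]$. We solve the following problem.

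\medskip
\noindent\fbox{\begin{minipage}{.96\textwidth}
\BPA\\
\textbf{Input:} Matrices $A\in\{0,1\}^{m\times n}$ and $M\in\{0,1\}^{k\times k}$.\\
\textbf{Task:} Find a labeling minimizing $\cost(\alpha,\beta)=\|A\oplus M(\alpha,\beta)\|$.
\end{minipage}}

\begin{theorem}\label{thm:pattern}
For $(p,q)$ as in Theorem~\ref{thm:main} and $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximate solution of \BPA\ can be found with probability at least $2/3$ in time $f(k,\varepsilon)\cdot mn\log^2(mn)$, for a computable function $f$.
\end{theorem}

Theorem~\ref{thm:main} is the case where the labels are the $k=2^r$ vectors of $\{0,1\}^r$ and $M[s,t]=s\T t \bmod 2$.

For the analysis, fix an optimal labeling $(\alpha^*,\beta^*)$, and let
\[
B^*=M(\alpha^*,\beta^*),\qquad E^*=A\oplus B^*,\qquad \sigma=\|E^*\|.
\]
The \emph{volume} of a rectangle $I\times J\subseteq[m]\times[n]$ is $\vol(I\times J)=|I|^a|J|^b$. It equals the norm of the indicator matrix $\one_{I\times J}$. A \emph{grid} consists of a partition of the rows and a partition of the columns. Their parts are \emph{cells}, and the product of a row cell and a column cell is a \emph{block}. A grid has \emph{size at most $K$} if both partitions have at most $K$ cells. Unless indicated otherwise, the constants in $\OO(\cdot)$ and $\Omega(\cdot)$ depend only on $p,q,k,\varepsilon$.

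\medskip\noindent\textbf{Step~1: A coarse solution.}
A labeling $(\alpha_0,\beta_0)$ is a \emph{plurality labeling} of a grid if, on every cell, it is constant and equal to a most frequent value of $\alpha^*$ (for column cells, of $\beta^*$) on that cell.

\begin{lemma}\label{lem:coarse}
There are a constant $\Gamma=\Gamma(k)\ge1$ and an $\OO(mn\log^2(mn))$-time algorithm that, with probability $\Omega(1)$, outputs a grid of size at most $2^{k+1}$ and a plurality labeling $(\alpha_0,\beta_0)$ of it such that $\|M(\alpha_0,\beta_0)\oplus B^*\|\le\Gamma\sigma$.
\end{lemma}

\noindent\textbf{Step~2: Localization.}
Given a grid and a labeling, call a block \emph{mixed} if $M(\alpha,\beta)$ is not constant on it. Let $\mix(\alpha,\beta)$ be the sum of the volumes of the mixed blocks.

\begin{lemma}\label{lem:local}
Let $\sigma>0$ and $\varepsilon\in(0,1)$. There are a constant $V=V(k,\varepsilon)\ge1$ and an $\OO(mn\log^2(mn))$-time algorithm that takes a successful output of Lemma~\ref{lem:coarse} and produces a grid of size at most $2^{2k+1}$. With probability $\Omega(1)$, this grid admits a labeling $(\alpha',\beta')$ with
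\[
\cost(\alpha',\beta')\le(1+\varepsilon)\sigma\qquad\text{and}\qquad\mix(\alpha',\beta')\le V\sigma .
\]
\end{lemma}

The difficulty here is that the rows on which $\alpha_0$ is wrong may form a vanishing fraction of their cells. Those that matter have large weight in the Perron vector of a matrix that we do not know. We compute a single vector of bounded norm that dominates all the Perron vectors in question, and we find the rows in its level sets.

\medskip\noindent\textbf{Step~3: Oblivious rounding.}

\begin{lemma}\label{lem:round}
There is an algorithm that, given a grid of size at most $K$ and $\xi\in(0,1)$, outputs a random labeling $(\alpha,\beta)$ in time $\OO_{k,K,\xi}(mn)$. For every fixed labeling $(\alpha',\beta')$, with probability $\Omega_{k,K,\xi}(1)$,
\[
\cost(\alpha,\beta)\le(1+\xi)\cost(\alpha',\beta')+\xi\cdot\mix(\alpha',\beta').
\]
\end{lemma}

The proof considers an optimal \emph{fractional} labeling of the regularized instance. At such an optimum, all labels used in one cell have the same price with respect to the Perron vectors. Redistributing these labels at random therefore almost preserves the inequalities of the Schur test. The fractional problem is not convex, but the algorithm never has to solve it.

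\paragraph*{Putting together.}
We derive Theorem~\ref{thm:pattern} from the three lemmas. Let $\varepsilon_0=\varepsilon/10$. One \emph{trial} applies Lemma~\ref{lem:coarse}, then Lemma~\ref{lem:local} with $\varepsilon_0$, and then Lemma~\ref{lem:round} with $\xi=\varepsilon_0/V$. It records both $(\alpha_0,\beta_0)$ and the final labeling. A trial is stopped if it reaches an undefined operation or exceeds its time bound.

If $\sigma=0$, then $(\alpha_0,\beta_0)$ is optimal with probability $\Omega(1)$. Otherwise, with probability $\Omega(1)$, the final labeling has cost at most $(1+\varepsilon_0)^2\sigma+\varepsilon_0\sigma\le(1+4\varepsilon_0)\sigma$. Hence $\OO(1)$ independent trials record such a labeling with probability at least $2/3$. We estimate all recorded costs within a factor $1-\varepsilon_0$ by Corollary~\ref{cor:eval} below, and return the labeling with the smallest estimate. Its cost is at most $\frac{1+4\varepsilon_0}{1-\varepsilon_0}\sigma\le(1+\varepsilon)\sigma$.

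\medskip
Section~\ref{sec:nonneg} collects facts about nonnegative matrices. The three lemmas are proved in Sections~\ref{sec:coarse}--\ref{sec:round}, and Theorem~\ref{thm:hard} in Section~\ref{sec:hard}. Section~\ref{sec:applications} gives further applications.

\section{Norms of nonnegative matrices}\label{sec:nonneg}

Inequalities, absolute values and powers of vectors and matrices are entrywise, and $0^0=1$. The assumption $q\le p$ is used in the two equivalent forms
\begin{equation}\label{eq:exponents}
1/q'+1/p\le1,\qquad (q-1)(p'-1)\le1 .
\end{equation}
Transposition replaces $(p,q)$ by $(q',p')$ and exchanges $a$ with $b$. It preserves our assumptions, so every argument about rows applies to columns as well.

If $|E|\le E'$, then $\|E\|\le\|E'\|$. A \emph{test pair} is a pair of nonnegative vectors $(x,y)$ with $\|x\|_p=\|y\|_{q'}=1$. For $E\ge0$, the norm $\|E\|$ is the maximum of $y\T Ex$ over test pairs. Testing with indicator vectors gives the following.
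\begin{equation}\label{eq:density}
\text{If $E\ge0$ has average entry $d$ on $I\times J$, then }\ \|E\|\ge d\cdot\vol(I\times J).
\end{equation}
The next two lemmas are standard \cite{BV,Boyd,Schur}. We include proofs that cover the cases $q=1$ and $p=\infty$.

\begin{lemma}[Schur test]\label{lem:schur}
Let $E\ge0$ and $\lambda>0$. Let $u,v$ be positive vectors with $\|u\|_q\le1$ and $\|v\|_{p'}\le1$, and put $y=u^{q-1}$, $x=v^{p'-1}$. If $Ex\le\lambda u$ and $E\T y\le\lambda v$, then $\|E\|\le\lambda$.
\end{lemma}

\begin{proof}
The measure $w_{ij}=y_iE_{ij}x_j/\lambda$ has row sums at most $u_i^q$, column sums at most $v_j^{p'}$, and total mass at most $1$. Let $(\tilde x,\tilde y)$ be a test pair. Since $(q-1)q'=q$ for $q>1$, and $y=\one$ for $q=1$, the function $\tilde y_i/y_i$ has norm at most $1$ in $L_{q'}(w)$. Likewise, $\tilde x_j/x_j$ has norm at most $1$ in $L_p(w)$. By \eqref{eq:exponents} and H\"older's inequality,
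\[
\frac{\tilde y\T E\tilde x}{\lambda}=\sum_{i,j}w_{ij}\,\frac{\tilde y_i}{y_i}\,\frac{\tilde x_j}{x_j}\le1 .\qedhere
\]
\end{proof}

\begin{lemma}[Perron vectors]\label{lem:perron}
Let $E\ge0$ and $\lambda=\|E\|>0$. There are nonnegative vectors $u,v$ with $\|u\|_q=\|v\|_{p'}=1$ such that the test pair $x=v^{p'-1}$, $y=u^{q-1}$ satisfies $Ex=\lambda u$ and $E\T y=\lambda v$. If all entries of $E$ are positive, then $u,v$ are positive and $(x,y)$ is the only test pair with $y\T Ex=\lambda$.
\end{lemma}

\begin{proof}
Take a maximizing test pair. We may assume that $y=\one$ if $q=1$, and that $x=\one$ if $p=\infty$. Put $u=Ex/\lambda$ and $v=E\T y/\lambda$. These are unit vectors, and the equality case of H\"older's inequality gives $y=u^{q-1}$ and $x=v^{p'-1}$.

Now let $E$ be positive, so that $u,v$ are positive. If $q=1$, every maximizing pair has $y=\one$, and the positive vector $E\T\one$ has only one norming vector in $\ell_p$ because $p>1$. The case $p=\infty$ is symmetric. In the remaining case, let $(\tilde x,\tilde y)$ be a maximizing pair, let $s_i=\tilde y_i/y_i$ and $t_j=\tilde x_j/x_j$, and define $w$ as in the previous proof. The weighted AM--GM inequality gives
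\[
s_it_j\le s_i^{q'}/q'+t_j^{p}/p+(1-1/q'-1/p).
\]
Both sides have $w$-average $1$, and $w$ is positive. So equality holds everywhere, and $s_i^{q'}=t_j^p$ for all $i,j$. By normalization, this common value is $1$.
\end{proof}

All our computations with norms rest on one monotone iteration.

\begin{lemma}\label{lem:iteration}
Let $G\in\{0,1\}^{m\times n}$, $\lambda>0$, $\delta\in(0,1/2)$ and $W\ge1$. Let $\gamma\in\mathbb R^m$ and $\kappa\in\mathbb R^n$ have all entries at least $\zeta>0$, with $\|\gamma\|_q\le\delta W^a$ and $\|\kappa\|_{p'}\le\delta W^b$. In time $\OO(\delta^{-1}mn\log(W/\zeta))$ one can find either
\begin{enumerate}
\item[(i)] a test pair with $y\T Gx\ge(1-\delta)\lambda$, or
\item[(ii)] positive vectors $u,v$ with $\|u\|_q^q\le W$, $\|v\|_{p'}^{p'}\le W$, and
\[
\lambda^{-1}Gv^{p'-1}+\gamma\le(1+\delta)u,\qquad \lambda^{-1}G\T u^{q-1}+\kappa\le(1+\delta)v .
\]
\end{enumerate}
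\end{lemma}

\begin{proof}
Let $\Phi(u,v)=(\lambda^{-1}Gv^{p'-1}+\gamma,\ \lambda^{-1}G\T u^{q-1}+\kappa)$. Start from $(u,v)=(\gamma,\kappa)$. While some coordinate of $\Phi(u,v)$ exceeds $1+\delta$ times the corresponding coordinate of $(u,v)$, multiply the latter by $1+\delta$. Stop early if $W'=\max\{\|u\|_q^q,\|v\|_{p'}^{p'}\}$ exceeds $W$. Each coordinate changes $\OO(\delta^{-1}\log(W/\zeta))$ times. Updating $\Phi$ takes time $\OO(n)$ after a change in $u$, and $\OO(m)$ after a change in $v$. This gives the time bound.

If we do not stop early, we have (ii). Suppose that we do, say with $W'=\|u\|_q^q$. Since $\Phi$ is monotone, the inequality $(u,v)\le\Phi(u,v)$ holds throughout. For $y=u^{q-1}$ and $x=v^{p'-1}$ it gives
\[
W'=y\T u\le\lambda^{-1}y\T Gx+\|y\|_{q'}\|\gamma\|_q\le\lambda^{-1}y\T Gx+\delta W'.
\]
Also $\|y\|_{q'}\|x\|_p\le(W')^{1/q'+1/p}\le W'$. Normalizing $x$ and $y$ yields (i).
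\end{proof}

\begin{corollary}\label{cor:eval}
For a binary matrix $E$ and $\delta\in(0,1/3)$, a test pair with $y\T Ex\ge(1-3\delta)\|E\|$ can be found in time $\OO_\delta(mn\log^2(mn))$.
\end{corollary}

\begin{proof}
We may assume $E\neq0$, so $1\le\|E\|\le mn$. Apply Lemma~\ref{lem:iteration} to $E$ with $W=1$, $\gamma=\delta m^{-a}\one$ and $\kappa=\delta n^{-b}\one$, for $\lambda=mn(1+\delta)^{-l}$, $l=0,1,\dots$ By Lemma~\ref{lem:schur}, outcome (ii) implies $\|E\|\le(1+\delta)\lambda$. So outcome (i) occurs within $\OO_\delta(\log(mn))$ calls, and when it first occurs we have $\|E\|\le(1+\delta)^2\lambda$.
\end{proof}

The next lemma is the basis of Step~2. It gives information about a matrix $E$ whose entries are unknown on a set $Z$.

\begin{lemma}\label{lem:majorant}
Let $G$ be binary, $\lambda>0$, $L\ge 1$ and $\delta\in(0,1/2)$. Let $Z$ be a given union of $\OO(1)$ rectangles whose volumes sum to at most $L\lambda$. In time $\OO_{\delta,L}(mn\log(mn))$ one can compute nonnegative vectors $\pi\in\mathbb R^m$ and $\pi'\in\mathbb R^n$, each with sum at most $W=((L+1)/\delta)^{1/\theta}$, that have the following property.

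For every binary $E$ with $G\le E\le G+\one_Z$ and $\|E\|\ge(1+\delta)\lambda$, there are a binary matrix $H\le E$ and a test pair $(x,y)$ such that $\lambda_1=y\T Hx\ge(1-\delta)\lambda$, and the probability distribution $w_{ij}=y_iH_{ij}x_j/\lambda_1$ has row sums at most $\pi_i$ and column sums at most $\pi'_j$.
\end{lemma}

\begin{proof}
Let the rectangles be $I_l\times J_l$, and put
\[
\gamma_0=\lambda^{-1}\sum_l|J_l|^b\one_{I_l},\qquad \kappa_0=\lambda^{-1}\sum_l|I_l|^a\one_{J_l}.
\]
Then $\|\gamma_0\|_q\le L$ and $\|\kappa_0\|_{p'}\le L$. Every test pair satisfies $\one_Zx\le\lambda\gamma_0$ and $\one_Z\T y\le\lambda\kappa_0$. Apply Lemma~\ref{lem:iteration} with $\gamma=\gamma_0+m^{-a}\one$ and $\kappa=\kappa_0+n^{-b}\one$. In outcome (i), take $H=G$ and the returned test pair, and let $\pi,\pi'$ be the marginals of $w$.

In outcome (ii), let $\bar u,\bar v$ be the returned vectors, and put $\pi=\bar u^q$, $\pi'=\bar v^{p'}$. Given $E$, take $H=E$ and the vectors $u,v,x,y$ of Lemma~\ref{lem:perron}. The marginals of $w$ are $u^q$ and $v^{p'}$, so it suffices to show that $u\le\bar u$ and $v\le\bar v$. Let $s,t\ge1$ be least such that $u\le s\bar u$ and $v\le t\bar v$. In every coordinate,
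\[
(1+\delta)u\le\lambda^{-1}Ex\le t^{p'-1}\lambda^{-1}G\bar v^{p'-1}+\gamma_0<t^{p'-1}(1+\delta)\bar u .
\]
Hence $s\le t^{p'-1}$, and the inequality is strict if $s>1$. Symmetrically, $t\le s^{q-1}$. If $s>1$, then \eqref{eq:exponents} gives $s<s^{(q-1)(p'-1)}\le s$, a contradiction. So $s=1$, and then $t=1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:coarse}}\label{sec:coarse}

For each label $s$ used by $\alpha^*$, let $R_s$ be the set of rows with this label, and let $z_s^*\in\{0,1\}^n$ be their common row in $B^*$. We write $d_H$ for the Hamming distance. Let $g$ be the least odd integer with $g\ge2p'$, and put
\[
K_0=k(k+1),\qquad\Gamma_1=2^{g+6}K_0^2,\qquad\Gamma_2=32K_0\Gamma_1 .
\]

The algorithm maintains a set of centers $Y\subseteq\{0,1\}^n$, initially $\{0\}$. Let $\widehat A$ be obtained from $A$ by replacing each row with a nearest center. One \emph{round} does the following.
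\begin{itemize}
\item Set $E=A\oplus\widehat A$. By Corollary~\ref{cor:eval}, find $x\ge0$ with $\|x\|_p=1$ and $\|Ex\|_q\ge\|E\|/2$.
\item Sample $g$ rows of $A$ independently, choosing row $i$ with probability proportional to $(Ex)_i^q$. Add their coordinatewise majority to $Y$.
\end{itemize}
Call a label $s$ \emph{covered} if $|R_s|^a\,d_H(z_s^*,Y)^b\le\Gamma_1\sigma$. A covered label stays covered when $Y$ grows. Let $D=\widehat A\oplus B^*$.

\begin{claim}\label{cl:cover}
If $|Y|\le k+1$ and $\|D\|>\Gamma_2\sigma$, then there is an uncovered label that the next round covers with probability $\Omega(1)$.
\end{claim}

\begin{proof}
We have $|E-D|=E^*$. Hence $\|Ex-Dx\|_q\le\sigma$, $\|E\|\le2\|D\|$, and
\[
\|Dx\|_q\ge(\|D\|-\sigma)/2-\sigma\ge\|D\|/4 .
\]
Group the rows by their optimal label and their center. There are at most $K_0$ groups, and $Dx$ is constant on each. So there is a group $I$, with label $s$ and center $z$, on which the value $\omega$ of $Dx$ satisfies $\omega|I|^a\ge\|D\|/(4K_0)$. Let $d=d_H(z,z_s^*)$. Since $\omega\le d^b$,
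\begin{equation}\label{eq:big}
|I|^ad^b\ge\omega|I|^a\ge\frac{\|D\|}{4K_0}>8\sigma .
\end{equation}

\emph{The label $s$ is uncovered.} Let $z'$ be a center nearest to $z_s^*$, at distance $d'$. We show that $d<4d'$. Suppose not, and let $J$ be the set of coordinates where $z$ and $z'$ differ. Then $|J|\ge3d/4\ge3d'$. Each row of $A$ indexed by $I$ is at least as close to $z$ as to $z'$, so it differs from $z'$ on at least half of $J$. It therefore differs from $z_s^*$ in at least $|J|/2-d'\ge|J|/6$ coordinates of $J$. By \eqref{eq:density}, $\sigma\ge\vol(I\times J)/6\ge|I|^ad^b/8$, which contradicts \eqref{eq:big}. Thus $d<4d'$, and
\[
|R_s|^a(d')^b\ge|I|^ad^b/4\ge\|D\|/(16K_0)>\Gamma_1\sigma .
\]

\emph{The group $I$ is large.} At least $|R_s|/(k+1)$ rows of $R_s$ share a center, and this center is at distance at least $d'>d/4$ from $z_s^*$. Hence $\|D\|\ge|R_s|^ad^b/(4K_0)$. Together with \eqref{eq:big}, this gives $|R_s|^a\le16K_0^2|I|^a$.

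\emph{The sample hits $I$.} Let $I'=\{i\in I:(Ex)_i\ge\omega/2\}$. From $\|Ex-Dx\|_q\le\sigma$ and \eqref{eq:big} we get $|I\setminus I'|\le(2\sigma/\omega)^q\le|I|/2$. In particular,
\begin{equation}\label{eq:classsize}
|R_s|^a\le32K_0^2|I'|^a .
\end{equation}
Each row of $I'$ is chosen with probability at least
\[
\Bigl(\frac{\omega}{4\|D\|}\Bigr)^q\ge\frac{(16K_0)^{-q}}{|I|}\ge\frac{(16K_0)^{-q}}{2|I'|}.
\]
So the sampling distribution is a mixture in which the uniform distribution on $I'$ has weight $\Omega(1)$. With probability $\Omega(1)$, all $g$ samples come from this component. We condition on this event.

\emph{The majority is accurate.} Let $e_j$ be the fraction of rows $i\in I'$ with $E^*_{ij}=1$. Testing $E^*$ with $y=|I'|^{-1/q'}\one_{I'}$ shows that $|I'|^a\|e\|_{p'}\le\sigma$. The majority vector $\hat z$ differs from $z_s^*$ in coordinate $j$ with probability at most $2^ge_j^{g/2}\le2^ge_j^{p'}$. By Markov's inequality, with probability at least $1/2$,
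\[
d_H(\hat z,z_s^*)\le2^{g+1}\bigl(\sigma/|I'|^a\bigr)^{p'}.
\]
In that case \eqref{eq:classsize} gives $|R_s|^ad_H(\hat z,z_s^*)^b\le\Gamma_1\sigma$, so $s$ becomes covered.
\end{proof}

The algorithm chooses the number of rounds uniformly from $\{0,\dots,k\}$. There are at most $k$ labels to cover. So by Claim~\ref{cl:cover}, with probability $\Omega(1)$ it ends with $\|D\|\le\Gamma_2\sigma$.

Now partition the rows by their centers, and the columns $j$ by the vectors $(z_j)_{z\in Y}$. This grid has size at most $2^{k+1}$, and $\widehat A$ is constant on its blocks. Give each cell a uniformly random label. With probability $\Omega(1)$ this is a plurality labeling $(\alpha_0,\beta_0)$. Let $B_0=M(\alpha_0,\beta_0)$.

In every block, $B^*$ agrees with $B_0$ on at least a $k^{-2}$ fraction of the entries. If $B_0$ and $\widehat A$ differ on a block, then $D$ has average at least $k^{-2}$ there, and by \eqref{eq:density} the block has volume at most $k^2\|D\|$. Therefore
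\[
\|B_0\oplus B^*\|\le\|B_0\oplus\widehat A\|+\|D\|\le(4^{k+1}k^2+1)\,\Gamma_2\,\sigma .
\]
The running time is dominated by at most $k$ calls to Corollary~\ref{cor:eval}. This proves Lemma~\ref{lem:coarse}. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{sec:local}

We are given a grid and a plurality labeling $(\alpha_0,\beta_0)$ such that $B_0=M(\alpha_0,\beta_0)$ satisfies $\|B_0\oplus B^*\|\le\Gamma\sigma$. The cost of this labeling lies between $\sigma$ and $(\Gamma+1)\sigma$. We estimate it by Corollary~\ref{cor:eval}, and choose $\lambda$ at random among $\OO(1)$ terms of a geometric progression with ratio $1+\varepsilon/8$. With probability $\Omega(1)$ we obtain $(1+\varepsilon/2)\sigma\le\lambda\le(1+3\varepsilon/4)\sigma$, which we now assume. For $\delta=\varepsilon/20$ this gives
\begin{equation}\label{eq:lambda}
(1-\delta)\lambda\ge(1+\varepsilon/4)\sigma,\qquad(1+\delta)\lambda\le(1+\varepsilon)\sigma .
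\end{equation}

\paragraph*{Types and windows.}
A \emph{row type} is a pair $\rho=(P,s)$ of a row cell and a label. Its \emph{class} is $R_\rho=\{i\in P:\alpha^*(i)=s\}$, which is unknown to the algorithm. The type is \emph{default} if $s=\alpha_0(P)$. Column types $\tau=(Q,t)$ and their classes $C_\tau$ are defined in the same way. There are at most $N=k2^{k+1}$ types on each side. The pair $(\rho,\tau)$ is a \emph{conflict} if $M[s,t]\ne M[\alpha_0(P),\beta_0(Q)]$. In that case $B_0$ and $B^*$ differ on all of $R_\rho\times C_\tau$, so
\begin{equation}\label{eq:conflict}
\vol(R_\rho\times C_\tau)\le\Gamma\sigma\qquad\text{for every conflict }(\rho,\tau).
\end{equation}

The algorithm maintains a \emph{window} $S_\rho\subseteq P$ for each row type $\rho=(P,s)$, and a window $T_\tau\subseteq Q$ for each column type $\tau=(Q,t)$. Initially the window of a default type is its whole cell, and all other windows are empty. Windows only grow. They are \emph{$L$-tight} if $|S_\rho|\le L|R_\rho|$ and $|T_\tau|\le L|C_\tau|$ for all types. The initial windows are $k$-tight. Let
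\[
Z=\bigcup_{(\rho,\tau)\text{ a conflict}}S_\rho\times T_\tau ,
\]
and let $G$ be the matrix $A\oplus B_0$ with its entries in $Z$ set to zero. Both $Z$ and $G$ are known to the algorithm. If the windows are $L$-tight, then by \eqref{eq:conflict} each of the at most $N^2$ rectangles forming $Z$ has volume at most $L^2\Gamma\sigma$.

A row $i\in R_\rho$ is \emph{caught} if $i\in S_\rho$, and similarly for columns. For the analysis, define $(\alpha',\beta')$ to agree with $(\alpha^*,\beta^*)$ on caught rows and columns, and with $(\alpha_0,\beta_0)$ elsewhere. Let $B'=M(\alpha',\beta')$ and $E'=A\oplus B'$. Every row $i\in P$ lies in the window of $(P,\alpha'(i))$, and likewise for columns. Hence $B'=B_0$ outside $Z$, and
\begin{equation}\label{eq:sandwich}
G\le E'\le G+\one_Z .
\end{equation}

\paragraph*{Growing the windows.}
One \emph{round} with parameter $L$ does the following.
\begin{itemize}
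\item Compute $\pi,\pi'$ by Lemma~\ref{lem:majorant}, with $N^2L^2\Gamma$ in place of $L$. Let $W=W(L)$ be the resulting bound on their sums.
\item Choose one of the row and column types uniformly at random.
\item If it is a row type $\rho=(P,s)$, sample a row $i_0$ with probability proportional to $\pi_{i_0}$, and add $\{i\in P:\pi_i\ge\pi_{i_0}\}$ to $S_\rho$. For a column type, do the same with $\pi'$.
\end{itemize}
Put $c_1=\varepsilon/(10N^2)$ and $c_2=\frac12(c_1/(2\Gamma))^{1/\theta}$. It is important that these constants do not depend on $L$.

\begin{claim}\label{cl:progress}
Suppose that the windows are $L$-tight and $\|E'\|>(1+\varepsilon)\sigma$. With probability at least $c_1c_2/(4NW)$, the round newly catches at least a $c_2$ fraction of some nonempty class, and leaves the windows $(L+2W/c_1)$-tight.
\end{claim}

\begin{proof}
By \eqref{eq:lambda} and \eqref{eq:sandwich}, Lemma~\ref{lem:majorant} applies to $E'$. Let $H,x,y,\lambda_1,w$ be as in that lemma, so that $\lambda_1\ge(1+\varepsilon/4)\sigma$. On entries where $B'=B^*$ we have $H\le E'=E^*$. These entries have total $w$-mass at most $y\T E^*x/\lambda_1\le\sigma/\lambda_1$. So the entries where $B'\ne B^*$ have mass at least $\varepsilon/5$.

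Consider such an entry $(i,j)\in R_\rho\times C_\tau$, in the block $P\times Q$. Its row or its column is uncaught. We also have $\vol(R_\rho\times C_\tau)\le\Gamma\sigma$. To see this, let $\rho'=(P,\alpha'(i))$ and $\tau'=(Q,\beta'(j))$. One of $B^*_{ij}$ and $B'_{ij}$ differs from $(B_0)_{ij}$, so one of $(\rho,\tau)$ and $(\rho',\tau')$ is a conflict. The type $\rho'$ is either $\rho$ or the default type, and the default class is a largest one in its cell. Hence $|R_\rho|\le|R_{\rho'}|$, and likewise $|C_\tau|\le|C_{\tau'}|$. In both cases the bound follows from \eqref{eq:conflict}.

By averaging, and up to exchanging rows with columns, there are types $\rho,\tau$ with $\vol(R_\rho\times C_\tau)\le\Gamma\sigma$ such that $U=R_\rho\setminus S_\rho$ satisfies $w(U\times C_\tau)\ge c_1$. Let
\[
I=\Bigl\{i\in U:\pi_i\ge\frac{c_1}{2|R_\rho|}\Bigr\}.
\]
The rows of $U\setminus I$ have total mass at most $c_1/2$. Hence
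\[
\frac{c_1}{2}\le w(I\times C_\tau)\le\frac{\vol(I\times C_\tau)}{\lambda_1}\le\Gamma\Bigl(\frac{|I|}{|R_\rho|}\Bigr)^a,
\]
and so $|I|\ge2c_2|R_\rho|$.

The round chooses $\rho$ with probability at least $1/(2N)$. It then picks $i_0$ among the $\lceil|I|/2\rceil$ rows of $I$ with the smallest values of $\pi$ with probability at least
\[
\frac{|I|}{2}\cdot\frac{c_1}{2|R_\rho|W}\ge\frac{c_1c_2}{2W}.
\]
In that case at least $|I|/2\ge c_2|R_\rho|$ rows of $I$ become caught. The window gains at most $W/\pi_{i_0}\le2W|R_\rho|/c_1$ rows.
\end{proof}

Let $L_0=k$ and $L_{l+1}=L_l+2W(L_l)/c_1$. The algorithm chooses the number of rounds uniformly from $\{0,\dots,h\}$, where $h=\lceil2N/c_2\rceil$, and runs them with parameters $L_0,L_1,\dots$

Consider the sum, over all nonempty classes, of the fraction of the class that is caught. It is at most $2N$, and every round that succeeds in the sense of Claim~\ref{cl:progress} increases it by at least $c_2$. So after at most $h$ successful rounds we must have $\|E'\|\le(1+\varepsilon)\sigma$. The numbers $h,L_0,\dots,L_h$ depend only on $p,q,k,\varepsilon$. Hence, with probability $\Omega(1)$, the algorithm ends with $L_h$-tight windows and $\cost(\alpha',\beta')\le(1+\varepsilon)\sigma$.

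We output the grid obtained by splitting each cell according to membership in its $k$ windows. It has size at most $2^{2k+1}$. Each of its blocks either lies in one of the rectangles forming $Z$ or is disjoint from $Z$. On a block of the second kind, $B'=B_0$ is constant. Therefore $\mix(\alpha',\beta')\le4^{2k+1}L_h^2\Gamma\sigma$. The algorithm makes one call to Corollary~\ref{cor:eval} and $\OO(1)$ calls to Lemma~\ref{lem:majorant}. This proves Lemma~\ref{lem:local}. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{sec:round}

We begin with the structural statement behind the algorithm. Its setting is as follows. We have a matrix $G\ge0$, a grid, and a nonempty union of blocks $Z$. Each cell $P$ has a nonempty \emph{list} $\Lambda_P\subseteq[k]$. A labeling is \emph{admissible} if every row and every column gets a label from the list of its cell. Each block $P\times Q\subseteq Z$ has a function $F_{PQ}\colon[k]^2\to[0,1]$. The matrix $F(\alpha,\beta)$ has entries $F_{PQ}(\alpha(i),\beta(j))$ on such blocks, and is zero outside $Z$. The matrix $G$ is arbitrary and need not be related to the grid.

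For $\delta\in(0,1)$ and an integer $K_1\ge1$, put
\begin{equation}\label{eq:parameters}
d=\lceil4k/\delta^2\rceil,\qquad N_1=4kK_1d^2,\qquad N_0=\bigl\lceil N_1(2K_1/\delta)^{1/\theta}\bigr\rceil .
\end{equation}

\begin{lemma}\label{lem:oblivious}
Suppose that on each side at most $K_1$ cells have more than one label in their list, and that each such cell has at least $N_0$ elements. Let $\lambda^*$ be the minimum of $\|G+F(\alpha,\beta)\|$ over admissible labelings. Then every cell can be given a distribution on its list, with probabilities that are multiples of $1/d$, so that the following holds. If all rows and columns draw their labels independently from the distributions of their cells, then with probability at least $1/2$,
\[
\|G+F(\alpha,\beta)\|\le(1+\delta)\lambda^*+5\delta\|\one_Z\| .
\]
\end{lemma}

\begin{proof}
Let $F^+_{PQ}=F_{PQ}+\delta$ for blocks in $Z$, and $F^+_{PQ}=0$ for the other blocks. Obtain $G^+$ by adding the same positive number to all entries of $G$, so small that $\|G^+-G\|\le\delta\|\one_Z\|$.

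A \emph{fractional labeling} gives each row $i$ a distribution $\mu_i$, and each column $j$ a distribution $\nu_j$, on the list of its cell. It defines the positive matrix
\[
E_{ij}=G^+_{ij}+\sum_{s,t}\mu_i(s)\nu_j(t)F^+_{PQ}(s,t)\qquad(i\in P,\ j\in Q).
\]
By compactness, we can fix a fractional labeling that minimizes $\lambda=\|E\|$. Then
\begin{equation}\label{eq:fractional}
\lambda\le\lambda^*+2\delta\|\one_Z\| .
\end{equation}
Let $u,v,x,y$ be the positive vectors given by Lemma~\ref{lem:perron} for $E$. We average the distributions within each cell, using these vectors as weights:
\[
X_Q=\sum_{j\in Q}x_j,\quad\nu_Q=\frac1{X_Q}\sum_{j\in Q}x_j\nu_j,\qquad
Y_P=\sum_{i\in P}y_i,\quad\mu_P=\frac1{Y_P}\sum_{i\in P}y_i\mu_i .
\]
Define the \emph{price} of a label $s$ in a row cell $P$ as
\[
\ell_P(s)=\sum_QX_Q\sum_t\nu_Q(t)F^+_{PQ}(s,t).
\]
For $i\in P$ we then have $\lambda u_i=(Ex)_i=(G^+x)_i+\sum_s\mu_i(s)\ell_P(s)$.

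\begin{claim}\label{cl:price}
For every $i\in P$ and every $s$ in the support of $\mu_P$, we have $(G^+x)_i+\ell_P(s)=\lambda u_i$.
\end{claim}

\begin{proof}
It suffices to show that every $\mu_i$ with $i\in P$ is supported on the labels of minimum price in $\Lambda_P$. Let $s^*$ be such a label. Move $\mu_i$ a fraction $h\in(0,1]$ of the way towards the point mass at $s^*$. This turns $E$ into $E+hH$, where $H$ does not depend on $h$ and
\[
y\T Hx=y_i\Bigl(\ell_P(s^*)-\sum_s\mu_i(s)\ell_P(s)\Bigr).
\]
Let $(x^h,y^h)$ be a maximizing test pair for $E+hH$. By the minimality of $\lambda$,
\[
\lambda\le(y^h)\T(E+hH)x^h\le\lambda+h\,(y^h)\T Hx^h ,
\]
so $(y^h)\T Hx^h\ge0$. As $h\to0$, every limit point of $(x^h,y^h)$ is a maximizing test pair for $E$. By Lemma~\ref{lem:perron} it equals $(x,y)$. Hence $y\T Hx\ge0$. Since $y_i>0$, the average price under $\mu_i$ equals the minimum price.
\end{proof}

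Round every probability in $\mu_P$ and $\nu_Q$ up or down to a multiple of $1/d$, keeping each sum equal to $1$. This does not enlarge the supports. Draw $(\alpha,\beta)$ from the rounded distributions.

In a cell $Q$ with $|\Lambda_Q|>1$, call a column $j$ \emph{heavy} if $x_j>X_Q/N_1$. Define heavy rows in the same way, using $y$. All other rows and columns are \emph{light}. Each cell has fewer than $N_1$ heavy elements. Let $X_{Q,t}$ be the sum of $x_j$ over the light columns $j\in Q$ with $\beta(j)=t$. If $|\Lambda_Q|>1$, this sum has mean at most $(\nu_Q(t)+1/d)X_Q$ and variance at most $X_Q^2/N_1$. By Chebyshev's inequality, the bound
\begin{equation}\label{eq:balance}
X_{Q,t}\le(\nu_Q(t)+2/d)X_Q
\end{equation}
fails with probability at most $d^2/N_1$. If $|\Lambda_Q|=1$, it always holds. So with probability at least $1-2kK_1d^2/N_1=1/2$, all inequalities \eqref{eq:balance} and their analogues for rows hold. Assume that they do.

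Let $E^\circ$ be the sum of $G^+$ and the matrix $F^+(\alpha,\beta)$ with its heavy rows and columns set to zero. On a block in $Z$, the function $F^+_{PQ}$ takes values in $[\delta,2]$. Since $4k/d\le\delta^2$, for every label $s$ we get
\[
\sum_tX_{Q,t}F^+_{PQ}(s,t)\le X_Q\Bigl(\sum_t\nu_Q(t)F^+_{PQ}(s,t)+\delta^2\Bigr)\le(1+\delta)X_Q\sum_t\nu_Q(t)F^+_{PQ}(s,t).
\]
Sum this over the cells $Q$ with $P\times Q\subseteq Z$, and apply Claim~\ref{cl:price}. For every $i\in P$ we obtain
\[
(E^\circ x)_i\le(G^+x)_i+(1+\delta)\ell_P(\alpha(i))\le(1+\delta)\lambda u_i .
\]
Symmetrically, $(E^\circ)\T y\le(1+\delta)\lambda v$. By Lemma~\ref{lem:schur}, $\|E^\circ\|\le(1+\delta)\lambda$.

It remains to restore the heavy rows and columns. The part of $Z$ in the rows of a cell $P$ is a rectangle of volume at most $\|\one_Z\|$. The heavy rows of $P$ form a subrectangle of volume at most $(N_1/N_0)^\theta\|\one_Z\|$. The same bound holds for columns, and at most $2K_1$ cells have heavy elements. As $F(\alpha,\beta)\le\one_Z$, the choice of $N_0$ gives
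\[
\|G+F(\alpha,\beta)\|\le\|E^\circ\|+\delta\|\one_Z\| .
\]
The lemma now follows from \eqref{eq:fractional}.
\end{proof}

To bring our problem into this form we use weak regularity.

\begin{proposition}[Frieze and Kannan \cite{FK}]\label{prop:fk}
For every $\eta\in(0,1)$ there is a randomized $\OO_\eta(mn)$-time algorithm that, given a binary $m\times n$ matrix $A$, outputs a grid of size $\OO_\eta(1)$ with the following property. With probability at least $1/2$, the matrix $\widetilde A$ obtained by averaging $A$ over each block satisfies $\bigl|\sum_{(i,j)\in I\times J}(A-\widetilde A)_{ij}\bigr|\le\eta mn$ for all $I$ and $J$.\footnote{The algorithm of \cite{FK} approximates $A$ within $\eta mn/2$ in cut norm by a weighted sum of $\OO(\eta^{-2})$ rectangles. Take the grid that these rectangles generate. Averaging over its blocks fixes the sum and does not increase the cut norm, so the error at most doubles.}
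\end{proposition}

\begin{lemma}\label{lem:cut}
Let $H\in[-1,1]^{P\times Q}$ and $\eta\in(0,1)$. If the sum of $H$ over every rectangle has absolute value at most $\eta|P||Q|$, then $\|H\|\le6\eta^{\theta/2}\vol(P\times Q)$.
\end{lemma}

\begin{proof}
Let $\|x\|_p=\|y\|_{q'}=1$. At most $\sqrt\eta\,|P|$ rows have $|y_i|>(\sqrt\eta\,|P|)^{-1/q'}$. They contribute at most $\eta^{a/2}\vol(P\times Q)$ to $y\T Hx$. Likewise, the columns with $|x_j|>(\sqrt\eta\,|Q|)^{-1/p}$ contribute at most $\eta^{b/2}\vol(P\times Q)$. On the other coordinates, split $x$ and $y$ into positive and negative parts. Their contribution is then at most
\[
4\eta|P||Q|\,(\sqrt\eta\,|P|)^{-1/q'}(\sqrt\eta\,|Q|)^{-1/p}\le4\sqrt\eta\,\vol(P\times Q),
\]
where we used \eqref{eq:exponents}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\delta=\xi/8$, and choose $\eta$ with $6k^2\eta^{\theta/2}=\delta$. The algorithm is as follows.
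\begin{itemize}
\item Apply Proposition~\ref{prop:fk} separately to each block of the given grid. Refine the grid by all the partitions obtained. Its size is now at most some $K_1=K_1(K,\eta)$.
\item Define $d$ and $N_0$ by \eqref{eq:parameters}. Split every cell with fewer than $N_0$ elements into singletons. Call the result the \emph{fine grid}.
\item For each cell of the fine grid, choose uniformly at random a distribution on $[k]$ whose probabilities are multiples of $1/d$. Label the elements of the cell independently from this distribution.
\end{itemize}
The running time is $\OO_{k,K,\xi}(mn)$. With probability at least $2^{-K^2}$, all calls to Proposition~\ref{prop:fk} succeed, and we assume this. Let $\widetilde A\in[0,1]^{m\times n}$ be assembled from the averaged matrices of these calls. It is constant on the blocks of the fine grid.

Let $B'=M(\alpha',\beta')$ and $\Delta=\mix(\alpha',\beta')$. Let $Z$ be the union of the mixed blocks of the original grid, so that $\|\one_Z\|\le\Delta$. The list of a cell of the fine grid is the set of labels that $(\alpha',\beta')$ uses on it. Thus $(\alpha',\beta')$ is admissible, and every admissible labeling has $M(\alpha,\beta)=B'$ outside $Z$. If $Z$ is empty, it is therefore enough that all chosen distributions are supported on the lists, which happens with probability $\Omega_{k,K,\xi}(1)$. So let $Z$ be nonempty.

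Let $G$ be the matrix $A\oplus B'$ with its entries in $Z$ set to zero. For a block $P\times Q\subseteq Z$ of the fine grid, on which $\widetilde A$ has value $\widetilde A_{PQ}$, put $F_{PQ}(s,t)=|\widetilde A_{PQ}-M[s,t]|$.

Consider an admissible labeling and its matrix $B=M(\alpha,\beta)$. The difference $(A\oplus B)-(G+F(\alpha,\beta))$ vanishes outside $Z$. In $Z$ its entries are $(1-2B_{ij})(A_{ij}-\widetilde A_{ij})$. On each original block in $Z$, it is therefore a signed sum of at most $k^2$ restrictions of $A-\widetilde A$ to subrectangles. Restricting a matrix to a rectangle does not increase its norm. So Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:model}
\bigl|\cost(\alpha,\beta)-\|G+F(\alpha,\beta)\|\bigr|\le\delta\Delta .
\end{equation}

Singleton cells have lists of size one, so Lemma~\ref{lem:oblivious} applies to the fine grid. This grid has size at most $K_1N_0$. Hence the algorithm chooses the distributions of that lemma with probability $\Omega_{k,K,\xi}(1)$. If it does, then with probability at least $1/2$, Lemma~\ref{lem:oblivious} and two applications of \eqref{eq:model} give
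\[
\cost(\alpha,\beta)\le(1+\delta)\bigl(\cost(\alpha',\beta')+\delta\Delta\bigr)+5\delta\Delta+\delta\Delta\le(1+\xi)\cost(\alpha',\beta')+\xi\Delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

For $(p,q)=(\infty,1)$ the cost is the number of errors. It is an integer of size at most $mn$, and minimizing it for $r=1$ is NP-hard \cite{Dan,GV}, so the theorem follows. In all other cases we may assume $q>1$, after transposing if necessary.

We reduce from the following problem. Given four-element sets $S_1,\dots,S_h\subseteq[\ell]$, decide whether some subset of $[\ell]$ contains exactly two elements of each $S_i$. It is NP-complete by Schaefer's theorem \cite{Schaefer}. (Repeated variables can be replaced by copies, since two constraints that share three fresh variables force their fourth variables to be equal.)

Consider the vectors $0,\one_{S_1},\dots,\one_{S_h}$ in $\{0,1\}^{2\ell}$. Call $z\in\{0,1\}^{2\ell}$ \emph{balanced} if it is at distance exactly $\ell$ from each of them. This means that $z$ has $\ell$ ones, exactly two of which lie in each $S_i$. The last $\ell$ coordinates belong to no $S_i$, so a balanced vector exists if and only if we have a yes-instance.

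Let $A_0$ have these $h+1$ vectors and their complements as its $m=2h+2$ rows. Obtain $A$ by appending $n_1$ all-one columns, where $n_1$ is least with $n_1^b>4m\ell$. This is a polynomial construction, since $b>0$ is fixed. The all-one matrix has cost at most $2m\ell$, while a matrix with a zero row has cost at least $n_1^b$. So in every $2$-approximate solution of rank at most one, all rows are equal.

Let $z$ consist of the first $2\ell$ coordinates of this common row, and let $E_0$ be the residual in those columns. Every column of $E_0$ has exactly $m/2$ ones. The row sums $d_i$ of $E_0$ come in pairs that add up to $2\ell$. Put $\lambda_0=\frac12m^a(2\ell)^b$.

If $z$ is balanced, then all $d_i$ equal $\ell$, and Lemma~\ref{lem:schur} with constant vectors gives $\|E_0\|\le\lambda_0$. So yes-instances have optimum at most $\lambda_0$. If $z$ is not balanced, then some pair of row sums is $\ell\pm t$ with $t\ge1$. Since $q>1$, we have $(\ell+1)^q+(\ell-1)^q\ge2\ell^q+c\,\ell^{q-2}$ for a constant $c=c(q)>0$. Applying $E_0$ to a constant vector and using convexity, we get
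\[
\|E_0\|^q\ge(2\ell)^{-q/p}\sum_id_i^q\ge\lambda_0^q\Bigl(1+\frac{c}{m\ell^2}\Bigr).
\]
Let $\varepsilon$ be a sufficiently small constant multiple of $1/(m\ell^2)$. On a yes-instance, every $(1+\varepsilon)$-approximate solution then yields a balanced vector, and balance can be checked directly. This proves Theorem~\ref{thm:hard}. \qed

\section{Applications}\label{sec:applications}

\paragraph*{Boolean rank and clustering.}
Other choices of the pattern $M$ give the following.

\begin{corollary}
Theorem~\ref{thm:main} remains true if the constraint in \eqref{eq:problem} is replaced by any one of the following.
\begin{enumerate}
\item The Boolean rank of $B$ is at most $r$.
\item The matrix $B$ has at most $r$ distinct columns.
\item The columns of $B$ lie in a union of $r_1$ subspaces over {\rm GF(2)}, each of dimension at most $r_2$, for given $r_1,r_2\le r$.
\item The matrix $B$ is obtained from the zero matrix by flipping some rows and some columns, as in the Gale--Berlekamp game.
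\end{enumerate}
\end{corollary}

\begin{proof}
A rectangular pattern can be made square by repeating rows or columns. Apply Theorem~\ref{thm:pattern} to the following patterns. For the first item, take $s,t\in\{0,1\}^r$ and $M[s,t]=\bigvee_l(s_l\wedge t_l)$. For the second, take $s\in\{0,1\}^r$, $t\in[r]$ and $M[s,t]=s_t$. For the third, a row label is a tuple $(s^1,\dots,s^{r_1})$ of vectors in $\{0,1\}^{r_2}$, a column label is a pair $(l,t)\in[r_1]\times\{0,1\}^{r_2}$, and the entry of $M$ is $(s^l)\T t\bmod2$. For the fourth, take $s,t\in\{0,1\}$ and $M[s,t]=s\oplus t$.
\end{proof}

\paragraph*{Undirected graphs.}
For the spectral norm, the proof also works when the rows and the columns must receive the same labels.

\begin{theorem}\label{thm:symmetric}
Let $p=q=2$, and let $A$ and $M$ be symmetric. Then Theorem~\ref{thm:pattern} also holds for the problem restricted to labelings with $\alpha=\beta$.
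\end{theorem}

\begin{proof}
Let $(\alpha^*,\alpha^*)$ be optimal among such labelings. Sections~\ref{sec:coarse} and \ref{sec:local} use optimality only through the inequality $\sigma\le\cost(\alpha_0,\beta_0)$. It is therefore enough to keep all objects symmetric, which changes only the constants.

At the end of Section~\ref{sec:coarse}, replace both partitions by their common refinement, and choose one label for each cell. Then $\alpha_0=\beta_0$. In Section~\ref{sec:local}, identify row types with column types, and keep a single window for each type. Then $\alpha'=\beta'$. In the proof of Lemma~\ref{lem:round}, use the common refinement of all row and column partitions, and replace $\widetilde A$ by $(\widetilde A+\widetilde A\T)/2$. Since $A$ is symmetric, this preserves the bound on rectangle sums in each block. Only one distribution is chosen for each cell, and only one label is drawn for each index.

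In Lemma~\ref{lem:oblivious}, minimize over fractional labelings with $\nu_i=\mu_i$. The matrix $E$ is symmetric, so $x=y$ by uniqueness. Moving $\mu_i$ in the proof of Claim~\ref{cl:price} now turns $E$ into $E+hH+h^2H'$, where
\[
x\T Hx=2x_i\Bigl(\ell_P(s^*)-\sum_s\mu_i(s)\ell_P(s)\Bigr).
\]
The term $h^2H'$ does not affect the limit, so the claim still holds. The rest of that proof uses only the events \eqref{eq:balance}, and needs no independence between $\alpha$ and $\beta$.
\end{proof}

Take $M$ to be the $k\times k$ identity matrix, and $A$ to be the adjacency matrix of a graph with ones on the diagonal. Theorem~\ref{thm:symmetric} then gives a randomized EPTAS for correlation clustering into at most $k$ clusters, where the objective is the spectral radius of the graph of disagreements. Taking $M[s,t]=s\oplus t$ and the usual adjacency matrix gives a randomized EPTAS for finding a graph of least spectral radius in a Seidel switching class.

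\end{document}
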